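# Value-Aware Covering in Lipschitz Spaces: Two Sharp Thresholds for Unknown Value Probing

Claude

*Autonomous unpublished manuscript*

## Abstract

In Unknown Value Probing, a poor evaluation rules out a whole neighborhood of configurations. The enhanced distance of Bateni et al. exploits this, but its known guarantee is the same as that of value-blind $k$-center. We ask what budget is needed to compete with the best $k$ centers when each center may cover a $1/\lambda$ fraction of the radius that its value rules out. For $\lambda\ge3$, exactly $k$ full evaluations are needed, and the enhanced greedy rule is optimal. For $1+\sqrt2\le\lambda<3$, that rule can evaluate almost every configuration, while the optimal budget is $\Theta(k^2)$ evaluations. For $\lambda<1+\sqrt2$, no function of $k$ suffices. The last two lower bounds hold for randomized algorithms and concave learning curves, and the quadratic one uses the recent superexponential bound on multicolor Ramsey numbers. For Euclidean distances, the threshold for a dimension-free budget drops to $\sqrt2$.

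## 1 Introduction

A tuning algorithm can afford to train only a few of its candidates, so it must draw conclusions about the others. Bateni, Esfandiari, HosseinGhorban, Mirrokni and Shahdaei [5] model this task as *Unknown Value Probing* (UVP), in which nearby configurations have learning curves that agree up to a multiplicative factor. They show that training $k$ greedily chosen centers gives a $(1-2\epsilon r_k^\star)$-approximation, where $r_k^\star$ is the optimal $k$-center radius.

Their algorithm Enhanced-FullCent also lets a center with a low value cover a larger region. The guarantee proved for it is still $1-2\epsilon r_k^\star$, which does not involve the values. Yet the construction suggests a stronger benchmark: the best choice of $k$ centers when poor centers receive larger balls. An optimum of this kind is computed in [5] for one illustrative example, but no algorithm is compared with it.

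We ask: *if $k$ centers cover the space once their values are taken into account, how many evaluations are needed by an algorithm that must discover those values?* The answer depends on the ratio between the radius that a center rules out and the radius that it is asked to cover. As this ratio decreases, the required budget jumps from linear to quadratic at $3$, and from quadratic to unbounded at $1+\sqrt2$.

### 1.1 Problem Formulation

An instance consists of a known metric space $(\mathcal X,d)$ with $n$ configurations and unknown curves $A(x,\cdot):\{0,\dots,T\}\to[0,1]$ with $A(x,0)=0$. Every finite metric embeds isometrically in $\ell_\infty^n$, so this agrees with the formulation in [5]. Write $f(x)=A(x,T)$, fix a maximizer $x^\star$ of $f$, and assume $\mathrm{OPT}=f(x^\star)>0$.

**Assumptions.** We use the two basic assumptions of [5], with $\epsilon>0$ known.

**Assumption 1.1 (Monotonicity).** Each curve $A(x,\cdot)$ is non-decreasing.

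**Assumption 1.2 (Smoothness).** For all $x,y,b$, we have $A(x,b)\ge(1-\epsilon d(x,y))A(y,b)$.

An instance is *concave* if every curve also has non-increasing increments. Our algorithms do not need concavity, and all our hard instances have it.

**Oracle Access Model.** One unit of the budget $B$ reveals the next point of one curve. An algorithm attains the largest value that it observes. To *evaluate* $x$ means to spend $T$ units on it and learn $f(x)$.

**Notation.** All balls are closed. The *gap* of a configuration, measured in units of distance, is
$$\Delta(x)=\frac1\epsilon\Big(1-\frac{f(x)}{\mathrm{OPT}}\Big).$$
Assumption 1.2 gives $d(c,x^\star)\ge\Delta(c)$, so $\Delta(c)$ is the radius within which $c$ rules out the optimum.

For a *margin* $\lambda\ge1$, the *value-aware radius* $r_{k,\lambda}$ is the least $r\ge0$ such that some set $C\subseteq\mathcal X$ with $|C|\le k$ satisfies
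$$\mathcal X=\bigcup_{c\in C}\mathrm{Ball}\big(c,\ \max\{r,\ \Delta(c)/\lambda\}\big).\tag{1}$$
Always $r_{k,\lambda}\le r_k^\star$, and a smaller margin gives a stronger benchmark.

Let $Q_\lambda(k)$ be the least integer $q\ge1$ such that some deterministic algorithm, given $k$, $\lambda$ and budget $qT$, attains at least $(1-3\epsilon r_{k,\lambda})\mathrm{OPT}$ on every instance. If there is no such integer, $Q_\lambda(k)=\infty$. Our hard instances have $r_{k,\lambda}=0$, so the results are unchanged if the constant $3$ in this definition is increased.

### 1.2 Our Results

**General metrics.** We determine the order of $Q_\lambda(k)$ for every margin.

**Theorem 1.3** (See Theorems 4.1, 4.3, 4.4 and 4.5). *For $k\ge3$,*
$$Q_\lambda(k)=\begin{cases}k&\text{if }\lambda\ge3,\\ \Theta(k^2)&\text{if }1+\sqrt2\le\lambda<3,\\ \infty&\text{if }1\le\lambda<1+\sqrt2.\end{cases}$$
*The constants in $\Theta(k^2)$ are absolute. The last two lower bounds also hold for randomized algorithms that succeed with probability $1/2$.*

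**Euclidean metrics.** The experiments in [5] use Euclidean distance, for which smaller margins suffice.

**Theorem 1.4** (See Theorem 4.6). *On Euclidean instances of arbitrary dimension, $O_\lambda(k)$ evaluations suffice if $\lambda>1+\sqrt2$, and a number polynomial in $k$ suffices for each fixed $\lambda>\sqrt2$. No function of $k$ suffices if $\lambda<\sqrt2$.*

## 2 Related Work

The guarantees in [5] extend the analysis of farthest-first traversal by Gonzalez [9]. The enhanced rule is essentially a multiplicative form of the method of Piyavskii [15] and Shubert [17], which evaluates the point with the largest upper bound. On an interval, Hansen, Jaumard and Lu [10] showed that this method is within a constant factor of the shortest certificate.

In higher dimension, Bouttier et al. [6] bound its cost by a sum of packing numbers. Bachoc, Cesari and Gerchinovitz [3] prove instance-dependent lower bounds for certified optimization, and Zhao [19] removes their logarithmic loss. These upper and lower bounds differ by factors exponential in the dimension. Zooming [12] and optimistic optimization [13] handle general metrics through covers or packings at a fixed fraction of the gap. In those analyses, any point of a cell can stand in for the whole cell. Theorem 4.1 is this standard argument with the constant made exact. Our main results concern smaller margins, where the location of an evaluation inside a ball matters.

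For metric search, Hetland [11] identifies the offline optimum with a minimum dominating set and suggests studying the case where the graph is unknown. The constants $3$ and $1+\sqrt2$ also occur as sufficient conditions for efficiently clustering perturbation-resilient inputs [2, 4], a problem with no hidden values.

Our quadratic upper bound follows the pattern of the classical bound on decision-tree depth by the square of certificate complexity (see [7]). The matching lower bound borrows the hidden-address idea of cheat sheets from Aaronson, Ben-David and Kothari [1]. It also uses the superexponential lower bound on multicolor Ramsey numbers of triangles, due to OpenAI [14] and generalized by Steiner [18].

## 3 Methodology

### 3.1 High-Level Strategy

Call the balls of an optimal cover (1) *clusters*. When $\lambda<3$, an evaluation near the boundary of a cluster may fail to rule out the rest of it. We therefore need an evaluation near its center, although the clusters are unknown. Three principles make this possible.

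1. **Optimism.** Enhanced distance ranks every configuration that is not yet ruled out above every configuration that is.
2. **Filtering.** Since $d(c,x^\star)\ge\Delta(c)$, there is a cover by $k$ balls, each either small or far from $x^\star$ relative to its radius. Whether a candidate has such a cover can be tested from the metric alone.
3. **Scouting.** In such a cover, the balls near the candidate have small radii. One of their centers is therefore close to the center of the candidate's own cluster.

### 3.2 Enhanced-FullCent

Let $\mathcal C$ be the set of evaluated configurations, let $M=\max_{c\in\mathcal C}f(c)$, and put $\eta_c=M/f(c)$. The enhanced distance of [5] and the resulting score are
$$\tilde d(x,c)=\min\Big\{d(x,c),\ \eta_c\,d(x,c)-\frac{\eta_c-1}{\epsilon}\Big\},\qquad D(x)=\min_{c\in\mathcal C}\tilde d(x,c).$$
Enhanced-FullCent starts anywhere and repeatedly evaluates an unevaluated maximizer of $D$.

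If $f(c)=0$, we take the limit $\eta_c\to\infty$. Thus $\tilde d(x,c)=-\infty$ when $\epsilon d(x,c)<1$, and $\tilde d(x,c)=d(x,c)$ otherwise. This differs from the convention of [5] only at centers of value zero.

### 3.3 ScoutCent

A *scout set* for $x$ is a set $S\subseteq\mathcal X$ such that
$$\mathcal X=\bigcup_{s\in S}\mathrm{Ball}\big(s,\ \max\{D(x)/3,\ d(s,x)/\lambda\}\big).\tag{2}$$
Call $x$ *eligible* if it is unevaluated and has a scout set of size at most $k$. Testing eligibility uses no budget.

**Algorithm 1: ScoutCent**

1. **Input:** $\mathcal X,d,\epsilon,T,B,k,\lambda$.
2. Evaluate an arbitrary configuration.
3. While budget remains and some configuration is eligible, run a round:
   - Choose as *pivot* an eligible $x$ maximizing $D(x)$, together with a scout set $S$ of size at most $k$.
   - Evaluate $x$ and the unevaluated members of $S$, as far as the budget allows.
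   - Update $M$ and $D$.
4. **Return** the best evaluated configuration.

## 4 Theoretical Results

Assumptions 1.1 and 1.2 are in force throughout. The hardness results hold for every $\epsilon>0$ and $T\ge1$, and all instances in a hard family share one metric space.

### 4.1 Analysis of Enhanced-FullCent

**Theorem 4.1.** *Let $\lambda\ge3$. With budget $kT$, Enhanced-FullCent achieves an approximation factor of $1-2\epsilon r_{k,\lambda}$. Moreover, $Q_\lambda(k)=k$.*

**Proof idea.** Until the target value is reached, one evaluation anywhere in a cluster rules out the whole cluster. The full proof is in Appendix B.1.

This replaces $r_k^\star$ by $r_{k,3}$ in the guarantee of [5]. The margin cannot be reduced for this algorithm, even with a much larger budget.

**Claim 4.2.** *For $\lambda<3$ and $n\ge4$, there is a concave instance with $r_{2,\lambda}=0$ on which Enhanced-FullCent, from a suitable start, first evaluates $n-2$ suboptimal configurations.*

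The proof is in Appendix B.2.

### 4.2 Analysis of ScoutCent

**Theorem 4.3.** *Let $\lambda\ge1+\sqrt2$. With budget $(2k^2+k)T$, ScoutCent achieves an approximation factor of $1-3\epsilon r_{k,\lambda}$. A polynomial-time variant achieves the same factor with $O(k^2\log n)$ evaluations.*

**Proof idea.** When a cluster of radius $\rho$ receives its second pivot, some scout lies within $\rho/\sqrt2$ of its center. That scout has gap greater than $\lambda\rho-\rho/\sqrt2\ge\rho+\rho/\sqrt2$, so it rules out the cluster. The full proof is in Appendix B.3.

The quadratic budget is necessary as soon as the margin drops below $3$.

**Theorem 4.4.** *There are absolute constants $c_0>0$ and $k_0$ with the following property. For $\lambda<3$ and $k\ge k_0$, there is a family of concave instances with $r_{k,\lambda}=0$ such that any randomized algorithm attaining $\mathrm{OPT}$ with probability at least $1/2$ on each of them needs $B\ge c_0k^2T$.*

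**Proof idea.** The optimum is indexed by a word with $\Theta(k)$ letters from an alphabet of size $\Theta(k)$. Two letters are blank, and locating them takes $\Omega(k^2)$ evaluations. For any given blanks, $k^{\Theta(k)}$ words remain, and each must be separated from all the others by $O(k)$ balls. An edge coloring with $O(k)$ colors and no monochromatic triangle supplies these balls. The full proof is in Appendix B.4.

No algorithm with a budget independent of $n$ can handle a smaller margin than ScoutCent does.

**Theorem 4.5.** *For $\lambda<1+\sqrt2$ and every odd $n\ge5$, there is a family of concave instances on $n$ configurations with $r_{3,\lambda}=0$ such that any randomized algorithm attaining $\mathrm{OPT}$ with probability at least $1/2$ on each of them needs $B\ge(n-1)T/4$.*

**Proof idea.** One center rules out all false candidates, but it is hidden among many decoys. Below $1+\sqrt2$, all the decoys fit in a single further cluster. The full proof is in Appendix B.5.

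### 4.3 Analysis in Euclidean Spaces

For $\beta>\sqrt2$, put $L(\beta)=\lfloor\beta^2/(\beta^2-2)\rfloor$.

**Theorem 4.6.** *Consider instances with $\mathcal X\subset\mathbb R^p$ and Euclidean distance, where $p$ is arbitrary.*

*(a) If $\lambda>1+\sqrt2$, Enhanced-FullCent achieves the factor $1-2\epsilon r_{k,\lambda}$ with $L(\lambda-1)\,k$ evaluations.*

*(b) If $\lambda>\sqrt2$, ScoutCent achieves the factor $1-3\epsilon r_{k,\lambda}$ with $(k+1)^{O_\lambda(1)}$ evaluations.*

*(c) If $\lambda<\sqrt2$, then for every even $n\ge4$ there is a family of concave instances with $r_{2,\lambda}=0$ on which attaining $\mathrm{OPT}$ with probability at least $1/2$ requires $B\ge nT/4$.*

**Proof idea.** A Euclidean ball of radius $R$ contains at most $L(\beta)$ points at mutual distance at least $\beta R$, which gives (a). Together with the scout sets, this forces the pivots to have a doubling constant polynomial in $k$, which gives (b). The cross-polytope gives (c). The full proof is in Appendix B.6.

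## 5 Conclusion

Value feedback lets an algorithm compete with covers that depend on the unknown values, at a cost governed by the margin. Enhanced-FullCent is optimal down to margin $3$. Below that, ScoutCent is optimal up to a constant factor wherever a budget independent of $n$ is possible. We have not determined the best Euclidean exponent for $\sqrt2<\lambda\le1+\sqrt2$, the Euclidean case $\lambda=\sqrt2$, or whether polynomial time requires a factor growing with $n$.

## Appendix A: Consequences of Assumption 1.2

### A.1 Gaps and enhanced distances

**Lemma A.1.** *The gap $\Delta$ is $1$-Lipschitz. Moreover, if $\Delta(x)>0$, $s>0$ and $d(x,y)\le s$, then $\Delta(y)<\Delta(x)+s$.*

*Proof.* Dividing $f(y)\ge(1-\epsilon d(x,y))f(x)$ by $\mathrm{OPT}$ and rearranging gives
$$\Delta(y)\le\Delta(x)+d(x,y)\,(1-\epsilon\Delta(x)).$$
The last factor lies in $[0,1]$, and it is less than $1$ when $\Delta(x)>0$. ∎

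Let $\delta=\min_{c\in\mathcal C}\Delta(c)$, so that $M=(1-\epsilon\delta)\mathrm{OPT}$. Call $x$ *live* if $d(x,c)\ge\Delta(c)$ for every $c\in\mathcal C$. The optimum $x^\star$ is always live.

**Lemma A.2.** *A configuration $x$ is live if and only if $D(x)\ge\delta$. In particular, $D(x)\ge D(x^\star)$ implies that $x$ is live.*

*Proof.* We show for each $c\in\mathcal C$ that $\tilde d(x,c)\ge\delta$ if and only if $d(x,c)\ge\Delta(c)$. If $f(c)=0$, then $\Delta(c)=1/\epsilon\ge\delta$, and this follows from our convention. Otherwise,
$$\eta_cd(x,c)-\frac{\eta_c-1}{\epsilon}\ge\delta\iff\eta_c\big(1-\epsilon d(x,c)\big)\le\frac M{\mathrm{OPT}}\iff d(x,c)\ge\Delta(c).$$
The last condition also implies $d(x,c)\ge\delta$, which handles the other term of the minimum. ∎

### A.2 From Lipschitz functions to learning curves

A *$(k,\Lambda)$-family* on a finite metric space $(\mathcal X,d_0)$ is a finite set of nonnegative $1$-Lipschitz functions $g$ with two properties. Each $g$ vanishes at exactly one point, and for each $g$ some $k$ or fewer balls $\mathrm{Ball}(c,g(c)/\Lambda)$ cover $\mathcal X$.

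**Lemma A.3.** *Given a $(k,\Lambda)$-family and $\lambda<\Lambda$, each $g$ in it yields a concave UVP instance with $r_{k,\lambda}=0$, on a common rescaling of $d_0$. An algorithm with budget $B$ can be simulated with at most $B/T$ queries to $g$, and it attains $\mathrm{OPT}$ only if the zero of $g$ is queried.*

*Proof.* Choose $\tau>0$ so small that every value of every $g$ satisfies
$$e^{-\tau g}\ge1-1/T\qquad\text{and}\qquad1-e^{-\tau g}\ge(\lambda/\Lambda)\,\tau g.$$
Set $d=\tau d_0/\epsilon$ and $A(x,b)=\min\{b/T,\ e^{-\tau g(x)}\}$. These curves are non-decreasing and concave. They satisfy
$$A(x,b)\ge e^{-\epsilon d(x,y)}A(y,b)\ge(1-\epsilon d(x,y))A(y,b).$$
We have $\mathrm{OPT}=1$ and $\Delta(c)/\lambda\ge(\tau/\epsilon)\,g(c)/\Lambda$, so $r_{k,\lambda}=0$.

For $b<T$, every curve equals $b/T$. Hence only complete evaluations require a query to $g$, and the value $1$ is seen only at its zero. ∎

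The next constructions use shortest-path metrics of connected graphs, where it suffices to check the Lipschitz condition on edges. For randomized lower bounds, it suffices by averaging to bound the success probability of a deterministic algorithm on a random member of the family.

## Appendix B: Proofs

In the upper bounds, write $r=r_{k,\lambda}$ and fix an optimal cover (1). A cluster with center $y$ and radius $\rho$ is *small* if $\rho=r$. Otherwise it is *large*, and then $\Delta(y)=\lambda\rho>0$.

### B.1 Theorem 4.1

Suppose every evaluated configuration has gap greater than $2r$. Then $x^\star$ is never evaluated, and the algorithm selects $k$ centers $c_1,\dots,c_k$. By Lemma A.2, each center after the first is live when selected. With $c_{k+1}=x^\star$, we obtain
$$d(c_i,c_j)\ge\Delta(c_i)>2r\qquad(i<j).\tag{3}$$
Two of these points, $c_i$ and $c_j$ with $i<j$, share a cluster with center $y$ and radius $\rho$. By (3), $2r<\Delta(c_i)\le2\rho$, so the cluster is large. Lemma A.1 now gives
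$$\lambda\rho=\Delta(y)<\Delta(c_i)+\rho\le3\rho,$$
a contradiction.

For the lower bound, take $k$ points at mutual distance $1$. The functions equal to $0$ at one point and $1$ elsewhere form a $(k,\Lambda)$-family for every $\Lambda$. An adversary can answer $1$ to the first $k-1$ queries, so Lemma A.3 gives $Q_\lambda(k)\ge k$ for every $\lambda$. ∎

### B.2 Claim 4.2

Fix $\Lambda$ with $\max\{2,\lambda\}<\Lambda<3$. Join each of $v_1,\dots,v_{n-2}$ to a vertex $y$ by an edge of length $1$, and to a vertex $z$ by an edge of length $\Lambda-1$. Set $g(z)=0$, $g(v_i)=\Lambda-1$ and $g(y)=\Lambda$. The centers $y,z$ show that $\{g\}$ is a $(2,\Lambda)$-family.

Apply Lemma A.3 and start at $v_1$. While only points $v_i$ have been evaluated, all observed terminal values agree, so $\tilde d=d$. Before rescaling, the $v_i$ are at mutual distance $2$ and at distance less than $2$ from both $y$ and $z$. Hence all of them are evaluated first. ∎

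### B.3 Theorem 4.3

Suppose every evaluated configuration has gap greater than $3r$, so that $\delta>3r$ throughout.

*Every pivot is live.* In each round, $x^\star$ is unevaluated and $D(x^\star)\ge\delta>3r$. Also, $d(y,x^\star)\ge\Delta(y)$ for each cluster center $y$. Comparing (1) with (2), the cluster centers form a scout set for $x^\star$. Thus $x^\star$ is eligible, and the pivot is live by Lemma A.2. In particular, the algorithm stops only when its budget runs out.

*No cluster contains three pivots.* Suppose a cluster with center $y$ and radius $\rho$ contains a pivot $x'$ and a later pivot $x$. When $x$ is selected,
$$3r<\delta\le D(x)\le d(x,x')\le2\rho,\tag{4}$$
so the cluster is large. Let $s$ be a scout of $x$ whose ball in (2) contains $y$, and put $\sigma=d(s,y)$. Since $d(s,x)\le\sigma+\rho$,
$$\sigma\le\max\Big\{\frac{2\rho}3,\ \frac{\sigma+\rho}{\lambda}\Big\},\qquad\text{hence}\qquad\sigma\le\max\Big\{\frac{2\rho}3,\ \frac{\rho}{\lambda-1}\Big\}\le\frac\rho{\sqrt2}.$$
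If there is a later round, then $s$ has been evaluated, so $\Delta(s)>0$. For every $u$ in the cluster, Lemma A.1 gives
$$\Delta(s)>\lambda\rho-\frac\rho{\sqrt2}\ge\rho+\frac\rho{\sqrt2}\ge d(s,u).$$
Therefore no point of the cluster is live in a later round.

*Counting rounds.* A cluster containing $x^\star$ satisfies $\Delta(y)\le\rho$, so it is small. Its points have gap at most $2r$, and none of them is evaluated. At most $2(k-1)$ rounds can therefore be completed. But $2k^2+k=1+(2k-1)(k+1)$ evaluations pay for $2k-1$ complete rounds, a contradiction.

*Polynomial time.* Declare an unevaluated $x$ eligible if greedy set cover, applied to the balls in (2), returns at most $k(1+\ln n)$ of them. Use their centers as its scouts. By the greedy guarantee [8], $x^\star$ remains eligible. The bound on the number of rounds did not use the sizes of the scout sets, so $O(k^2\log n)$ evaluations suffice. ∎

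### B.4 Theorem 4.4

Let $R_h(3)$ be the least $N$ such that every $h$-coloring of the edges of $K_N$ contains a monochromatic triangle. We use the following known result.

**Theorem B.1** ([14]; see also [18]). *As $h\to\infty$, $R_h(3)\ge h^{h/3-o(h)}$.*

Put $m=\lfloor(k-2)/18\rfloor$ and $h=7m$. For large $k$, we have $m\ge2$ and $R_h(3)>m^{2m}$. We construct a $(k,3)$-family in which $q$ queries find the zero with probability at most $5q/m^2$. Lemma A.3 then gives $B\ge m^2T/10$.

**Words.** Let $W$ be the set of words in $\{0,\dots,m\}^{2m}$ with exactly one zero in each half. The *address* of a word is the pair of positions of its zeros. There are $m^2$ addresses, each shared by $m^{2m-2}$ words.

For each address, color the pairs of its words with colors from $[h]$ so that no triangle is monochromatic. We write $\chi(u,v)=\gamma$ to mean that $u$ and $v$ are distinct, have the same address, and form a pair of color $\gamma$.

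**The graph.** The vertices are:

- a *candidate* $x_u$ and an *anchor* $a_u$ for each $u\in W$;
- a *letter test* $p_{i,j}$ for each $i\in[2m]$ and $j\in[m]$, which *accepts* $u$ if $u_i=j$;
- a *color test* $t_{v,\gamma}$ for each $v\in W$ and $\gamma\in[h]$, which *accepts* $u$ if $\chi(u,v)=\gamma$;
- a *hub* $b_{u,\gamma}$ for each $u\in W$ and $\gamma\in[h]$;
- two roots $o$ and $o'$.

The edges are:

- (E1) For each test and each $u\in W$, an edge of length $2$ joins the test to $x_u$ if it accepts $u$, and to $a_u$ otherwise.
- (E2) An edge of length $1$ joins $b_{u,\gamma}$ to $t_{v,\gamma}$ whenever $\chi(u,v)=\gamma$.
- (E3) Edges of length $2$ join $o$ to all anchors, and edges of length $1$ join $o'$ to all hubs.

Every test rejects some word, every word is accepted by some test, and (E2) is nonempty. Hence the graph is connected.

For $w\in W$, define $g_w$ by the following table.

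| Vertex | Default value | Exceptions |
|---|---|---|
| $x_u$ | $4$ | $0$ if $u=w$ |
| $a_u$ | $4$ | $6$ if $u=w$ |
| $p_{i,j}$ | $6$ | $2$ if $w_i=j$ |
| $t_{v,\gamma}$ | $4$ | $2$ if $\chi(v,w)=\gamma$; $6$ if $v=w$ |
| $b_{u,\gamma}$ | $3$ | $5$ if $\chi(u,w)=\gamma$ |
| $o$ | $6$ | none |
| $o'$ | $4$ | none |

**The function $g_w$ is $1$-Lipschitz.** Every test has value $2$, $4$ or $6$, and it has value $2$ exactly when it accepts $w$. An edge (E1) with $u\ne w$ has an endpoint of value $4$. An edge (E1) with $u=w$ joins the values $0$ and $2$, or joins $6$ to a value in $\{4,6\}$. In each case the difference is at most $2$. The edges (E3) are immediate from the table.

Consider an edge (E2), so that $\chi(u,v)=\gamma$.

- If the test has value $4$, the difference is $1$.
- If it has value $6$, then $v=w$, so the hub has value $5$.
- If it has value $2$, then $\chi(v,w)=\gamma$. The hub has value $3$, since otherwise $u,v,w$ would form a monochromatic triangle.

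**The cover.** The following balls have radius $g_w(c)/3$ and together contain every vertex.

| Centers | Number | Radius | Vertices covered |
|---|---|---|---|
| $x_w$ | $1$ | $0$ | itself |
| $p_{i,j}$ with $w_i=0$ | $2m$ | $2$ | candidates whose address differs from that of $w$ |
| $t_{w,\gamma}$ | $h$ | $2$ | the other candidates with the address of $w$ |
| $a_w$ | $1$ | $2$ | all tests that reject $w$ |
| $p_{i,w_i}$ with $w_i\ne0$ | $2m-2$ | $2/3$ | the letter tests that accept $w$ |
| $b_{w,\gamma}$ | $h$ | $1$ | the color tests that accept $w$ |
| $o$ | $1$ | $2$ | itself and all anchors |
| $o'$ | $1$ | $4/3$ | itself and all hubs |

For the second row, a word with a different address is nonzero at one of the two zero positions of $w$. The total number of balls is $4m+2h+2=18m+2\le k$.

**Finding the zero.** Draw $\pi\in[m]^{2m}$ and an address $(I,I')$ uniformly and independently. Obtain $w$ from $\pi$ by setting positions $I$ and $I'$ to zero. Fix a deterministic algorithm making at most $q$ queries.

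In a *reference run*, answer $2$ to the tests $p_{i,\pi_i}$ and give the default answer to every other query. This run is independent of $(I,I')$. Call position $i$ *solved* if the run queries $p_{i,\pi_i}$, and let $F$ be the number of solved positions.

Suppose that fewer than $m/2$ tests of an unsolved position have been queried. Conditional on the history, the next such test solves it with probability at most $2/m$. Also, at most $2q/m$ positions receive $m/2$ or more queries. Hence $\mathbb E[F]\le4q/m$.

The vertices $x_u,a_u,t_{u,\gamma},b_{u,\gamma}$ take their default values under $g_w$ unless $u$ has address $(I,I')$. So the run on $g_w$ equals the reference run, and misses $x_w$, unless the reference run does one of two things:

- It solves $I$ or $I'$. This has probability at most $\mathbb E[F]/m\le4q/m^2$.
- It queries a vertex indexed by a word with address $(I,I')$. This has probability at most $q/m^2$.

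The success probability is therefore at most $5q/m^2$. ∎

Theorem B.1 is needed only to remove logarithmic factors. Coloring each pair of binary strings by its first differing coordinate allows $h=O(m\log m)$, and the same proof then gives $\Omega(k^2/\log^2k)$.

### B.5 Theorem 4.5

Let $N=(n-1)/2$, and take vertices $o,y_1,\dots,y_N,z_1,\dots,z_N$. Join $o$ to each $y_i$ by an edge of length $1$. Join $y_i$ to $z_j$ by an edge of length $\sqrt2$ whenever $i\ne j$. For $\ell\in[N]$ and all $i\ne\ell$, set
$$g_\ell(z_\ell)=0,\quad g_\ell(y_\ell)=2+\sqrt2,\quad g_\ell(o)=1+\sqrt2,\quad g_\ell(y_i)=\sqrt2,\quad g_\ell(z_i)=2.$$
Along an edge at $o$, the values differ by $1$. Along any other edge, they differ by $\sqrt2$ or $2-\sqrt2$. Thus $g_\ell$ is $1$-Lipschitz.

With $\Lambda=1+\sqrt2$, the centers $z_\ell,y_\ell,o$ have radii $0,\sqrt2,1$, and their balls cover the graph. Hence these functions form a $(3,\Lambda)$-family.

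Run a deterministic algorithm for $q$ queries, answering $1+\sqrt2$ at $o$, $\sqrt2$ at every $y_i$, and $2$ at every $z_i$. It touches at most $q$ indices. For any other index $\ell$, its run on $g_\ell$ is the same and misses $z_\ell$. For uniform $\ell$, it therefore succeeds with probability at most $q/N$. Lemma A.3 gives $B\ge NT/2$. ∎

### B.6 Theorem 4.6

We use a classical packing bound (see [16]). If $u_1,\dots,u_\ell$ lie within $R>0$ of a point $y$ and have mutual distances at least $\beta R$, where $\beta>\sqrt2$, then
$$\binom\ell2\beta^2R^2\le\sum_{i<j}\|u_i-u_j\|^2\le\ell\sum_i\|u_i-y\|^2\le\ell^2R^2,\qquad\text{so}\qquad\ell\le L(\beta).\tag{5}$$

**(a)** Suppose all evaluated gaps exceed $2r$. As in Appendix B.1, the $L(\lambda-1)k$ centers, followed by $x^\star$, satisfy (3). A small cluster contains at most one of these points. In a large cluster of radius $\rho$, all gaps are at least $(\lambda-1)\rho$, so (3) and (5) allow at most $L(\lambda-1)$ of them. The $k$ clusters thus cannot contain all $L(\lambda-1)k+1$ points, a contradiction.

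**(b)** Suppose all evaluated gaps exceed $3r$. The first step of Appendix B.3 and inequality (4) hold for every $\lambda$. Hence the algorithm runs until its budget is spent, every pivot is live, and a small cluster contains at most one pivot. By liveness, the pivots in a large cluster of radius $\rho$ have mutual distances at least $(\lambda-1)\rho$.

Fix $\beta\in(\sqrt2,\lambda)$, and put $\theta=\max\{2/3,\beta/\lambda\}<1$ and $K=1+L(\beta)k$. We claim that the pivots in any ball of radius $R>0$ in $\mathbb R^p$ can be covered by $K$ balls of radius $\theta R$.

Give the earliest of these pivots its own ball. Each remaining pivot $x$ had $D(x)\le2R$ when it was selected. Choose a maximal subset $P$ of the remaining pivots with mutual distances at least $\beta R$. By (5), $|P|\le L(\beta)$. Every remaining pivot $u$ lies within $\beta R$ of some $x\in P$, and in the ball (2) of some scout $s$ of $x$.

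Fix such a pair $(x,s)$. If the scout's ball has radius $D(x)/3$, this radius is at most $\theta R$. Otherwise $\|u-s\|\le\|s-x\|/\lambda$. With $t=\lambda^{-2}$ and $v=(1-t)s+tx$, we then have
$$\|u-v\|^2=(1-t)\|u-s\|^2+t\|u-x\|^2-t(1-t)\|s-x\|^2\le t\beta^2R^2\le\theta^2R^2.$$
One ball of radius $\theta R$ therefore suffices for each pair $(x,s)$, which proves the claim.

Choose $j$, depending only on $\lambda$, with $2\theta^j<\lambda-1$. Applying the claim $j$ times covers the pivots of a large cluster by $K^j$ balls, each containing at most one of them. There are thus at most $kK^j$ rounds. A budget of $1+(k+1)(kK^j+1)$ evaluations pays for more, a contradiction.

**(c)** Let $N=n/2$, $\mathcal X=\{\pm e_1,\dots,\pm e_N\}$ and $g_\ell(x)=\|x-e_\ell\|$. Then $g_\ell(-e_\ell)=2$, and the ball of radius $\sqrt2$ around $-e_\ell$ contains every point except $e_\ell$. These functions form a $(2,\sqrt2)$-family.

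Every query outside $\{\pm e_\ell\}$ returns $\sqrt2$. As in Appendix B.5, $q$ queries succeed with probability at most $q/N$ for uniform $\ell$. The rescaled metric in Lemma A.3 is still Euclidean, so $B\ge nT/4$. ∎
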